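# Prices vs. Quantities: An Exact Relative-Slopes Rule for Worst-Case Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regulator of a harmful good observes aggregate demand, the distribution of consumption under the current tax, and the distribution of harm per unit. She knows neither individual demand curves nor who causes the harm, and she maximizes worst-case welfare. With concave quasilinear utility and harm proportional to consumption, this paper solves her problem in closed form over all mechanisms that do not condition on an individual's harm. The solution is read from two curves: inverse demand and a worst-case marginal damage curve. Suppose that consumption is continuously distributed and that the curves are continuous and cross once. Then a uniform tax is exactly optimal if demand is steeper, and an individual quantity ceiling is exactly optimal if damage is steeper. With finitely many crossings, a block tariff is optimal. A counterpart of Weitzman's rule therefore holds without confining the regulator to two instruments.

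*JEL classification*: D81, D82, H23, Q58

*Keywords*: instrument choice, externalities, robust mechanism design, partial identification, block tariffs

## 1 Introduction

Governments tax alcohol and gasoline by the liter, limit the number of fish an angler may keep, and sell residential water in a few blocks of rising price. They often choose these policies with little knowledge of individuals. An agency may have an aggregate demand curve, a consumption survey, and a separate study of how harm varies across people. It rarely knows whether the people who respond to a tax are those who cause the harm.

The standard guide to instrument choice is Weitzman's (1974) rule: use a price if the marginal private value of the harmful activity is steeper than its marginal damage, and use a quantity otherwise. But the rule ranks only two policies, and in general neither is optimal once nonlinear schedules are allowed (Weitzman, 1978; Kaplow and Shavell, 2002).

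Kang (2026) shows that a worst-case objective can make simple instruments optimal among all pricing schedules. His regulator knows the entire distribution of preferences and the mean externality. She uses a quantity control, unless she also knows that selection between preferences and externalities runs in a favorable direction, in which case she uses a price. The choice is thus settled by her information about selection. Slopes play no part in it.

This paper asks whether observable curves can select an instrument that is optimal among all mechanisms. The regulator has the three pieces of evidence described above. She knows that utility is concave and quasilinear and that each person's harm is proportional to his consumption. She judges a policy by its lowest welfare over all economies consistent with the evidence. She may randomize, condition on everyone's reports, and even observe preferences. She may not condition on an individual's harm rate.

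The first main result solves this problem for arbitrary data. Pair the heaviest consumers with the highest harm rates, and line up the units currently consumed from most to least harmful. This gives a downward-sloping *worst-case marginal damage curve*, which can be drawn alongside inverse demand. An optimal schedule and its guarantee have explicit formulas in terms of these curves and the distribution of consumption. If the curves are continuous and cross finitely often, the schedule is a block tariff, possibly ending in a ceiling. Each of its rates is the current tax or a price at which the curves meet.

The second main result is a relative-slopes rule. Suppose that consumption is continuously distributed and that the curves are continuous and cross once. If demand is steeper, a uniform tax at the crossing is optimal. If damage is steeper, it is optimal to leave the tax unchanged and impose a ceiling. In each case the other instrument is strictly worse, unless the ceiling is a ban. For any number of crossings, the theorem gives necessary and sufficient conditions for each instrument to be optimal.

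The reason is that the evidence cannot exclude an economy in which heavy consumers are both the most harmful and the least responsive to price. In that economy a tax removes units with low value and low harm, whereas a ceiling removes units with high value and high harm. The two instruments cut consumption from opposite ends of the diagram, and relative slopes determine at which end harm exceeds value.

Several extensions follow. Under regularity conditions, block tariffs remain optimal when consumption is surveyed at finitely many prices. If heavy consumers are known to be less harmful, a uniform tax is optimal whatever the slopes. If consumption and harm are recorded together, slope comparisons still give sufficient conditions, although the ceiling is then shown to be optimal only among pricing schedules. If only mean harm is known, a ceiling is optimal, as in Kang's model, without knowledge of the distribution of preferences.

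### 1.1 Related Literature

The closest paper is Kang (2026), from which I take the worst-case formulation and the idea that Nature assigns harm to the largest consumers. The regulator here knows less about demand and more about harm. She is also free of his restriction to schedules that depend only on own consumption, which he notes is not without loss of generality. The main difference in results is that either pure instrument can be optimal under unknown selection, and the data determine which.

In Bayesian models, Diamond (1973) studies uniform taxes with heterogeneous externalities, Roberts and Spence (1976) study hybrid instruments, and Stavins (1996) emphasizes correlation between costs and benefits. Kang (2024) and Pai and Strack (2022) find that optimal nonlinear policies can include quantity controls. Pooling when social and private rankings conflict goes back to Guesnerie and Laffont (1984), and the intervals in Theorem 1 reflect ironing in the sense of Myerson (1981). Those papers take the type distribution as given. Here the policy must perform well against every distribution that fits the data.

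Hausman and Newey (2016) show that demand data only partially identify welfare under general heterogeneity. Kang and Vasserman (2025) and Albrecht, Tabarrok, and Whitmeyer (2026) bound the welfare effects of given policies. Feng, Hartline, and Li (2020) derive a max-min revenue-optimal auction for a seller who knows only expected demand curves. Carroll (2017) studies screening with known marginals and unknown correlation. Mishra, Patil, and Pavan (2026) compare price and quantity regulation of a monopolist under worst-case constraints.

Three tools are borrowed. Unit-by-unit accounting follows Wilson (1993). The diagram resembles that of Einav, Finkelstein, and Cullen (2010) for selection markets. Utilities that are linear up to a private capacity are studied by Devanur, Haghpanah, and Psomas (2020); here they arise as Nature's choice.

## 2 Framework

### 2.1 Model

A continuum of agents, of total mass one, consume a single good in quantities $q\in[0,A]$. Marginal cost is a constant $c>0$, and all utilities and payments are stated net of it.

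An agent is a pair $(u,\xi)$. His utility $u:[0,A]\to\mathbb R$ is continuous and concave, with $u(0)=0$ and right derivative $u'$. His payoff is $u(q)$ minus his payment. He imposes harm $\xi q$ on others, where $\xi\ge0$. Agents break ties toward larger quantities, so demand at a per-unit tax $p$ is
$$d_u(p)=\big|\{x\in[0,A):u'(x)\ge p\}\big|,$$
where $|\cdot|$ is Lebesgue measure. An *economy* is a Borel distribution of $(u,\xi)$, with the uniform topology on utilities.

A tax $p_0\ge0$ is in place. An economy is *consistent* if it matches the following data.

1. **Consumption.** Current consumption $d_u(p_0)$ has quantile function $y:(0,1)\to(0,A]$.
2. **Aggregate demand.** $\mathbf E[d_u(p)]=D(p)$ for every $p\ge p_0$.
3. **Harm.** The harm rate $\xi$ has left-continuous quantile function $g$, with finite mean $\mu$.

Here $D$ is nonnegative, nonincreasing, left-continuous, and integrable, and $Q_0:=D(p_0)=\int_0^1y$.

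A *pricing schedule* is a lower semicontinuous function $T:[0,A]\to\mathbb R\cup\{+\infty\}$ that is not identically infinite. Three kinds will matter.

- A *uniform tax* is $T(q)=pq$ with $p\in[0,\infty]$, where $p=\infty$ is a ban.
- A *ceiling* $\bar q\in[0,A]$ charges $p_0q$ for $q\le\bar q$ and prohibits larger quantities.
- A *block tariff* has a nondecreasing marginal rate that takes finitely many values, the last of which may be infinite.

The regulator may use more than schedules. A *mechanism* specifies, for each consistent economy, a measurable map from utility functions to lotteries over quantities. I impose no incentive constraints on mechanisms. The *guarantee* of a mechanism is
$$\inf_{\text{consistent economies}}\ \mathbf E\big[u(q)-\xi q\big].$$
A mechanism is *optimal* if no mechanism has a higher guarantee.

### 2.2 Discussion of Assumptions

**Mechanisms.** The definition covers permit markets, quotas based on current consumption, and policies that use all agents' reports. Its only restriction is that agents with the same utility function receive the same lottery. This holds when harm rates are unobserved and agents do not condition their behavior on $\xi$, which does not affect their ranking of outcomes. Every optimal policy below is a pricing schedule, so omitting incentive constraints only strengthens the results.

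**Demand.** Individual demand may have any downward-sloping shape. In particular, an agent may respond to a tax by quitting, as when a plant closes or a household changes fuel. This freedom is used in the proofs. A regulator who trusts a parametric demand model may be able to guarantee more.

**Harm.** Proportional harm is essential for the optimality of a uniform tax. Knowledge of its entire distribution can be relaxed, as Sections 3.3 and 4.3 explain.

## 3 Main Results

Rank agents by current consumption, $t\in(0,1)$. Define
$$R(x)=|\{t:y(t)\le x\}|,\qquad Y(t)=\int_t^1y(s)\,ds.$$
Thus $R$ is the distribution function of consumption, and $Y(t)$ is the amount consumed by agents above rank $t$. On $(0,Q_0)$, define *inverse demand* $P$ and *worst-case marginal damage* $M$ by
$$P(Q)=\max\{p\ge p_0:D(p)\ge Q\},\qquad M(Y(t))=g(t).$$
Both curves are nonincreasing. Finally, let
$$w(t)=P(Y(t)),\qquad \Gamma(r)=\int_r^1[w(t)-g(t)]\,dt,\qquad \hat\Gamma(r)=\max_{s\in[r,1]}\Gamma(s).$$
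The function $w$ is integrable, because $w$ and $y$ are nondecreasing, $y>0$, and $\int_0^1y\,(w-p_0)=\int_{p_0}^\infty D<\infty$.

### 3.1 The Optimal Regulation

The set $\{\Gamma<\hat\Gamma\}$ is open in $[0,1]$ and excludes $1$. Let $I_j$ denote its component intervals and $b_j$ their right endpoints. Set $\tau_j=g(b_j)$ if $b_j<1$, and $\tau_j=\infty$ if $b_j=1$. Define
$$\tau^*(x)=\sup\Big(\{p_0\}\cup\{\tau_j:I_j\cap[0,R(x)]\ne\emptyset\}\Big),\qquad T^*(q)=\int_0^q\tau^*(x)\,dx.$$

**Theorem 1.** *The schedule $T^*$ is optimal among all mechanisms, and its guarantee is*
$$V=\int_0^A\hat\Gamma(R(x))\,dx.$$
*If $\{Q:P(Q)<M(Q)\}$ is a union of $n$ intervals, then $T^*$ is a block tariff with at most $n$ rates above $p_0$. If $P$ and $M$ are continuous, every finite $\tau_j$ is a price at which the two curves meet.*

To interpret the formula, give the agent of rank $t$ the utility
$$u_t(q)=w(t)\min\{q,y(t)\}-c\,[q-y(t)]_+ .$$
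At a tax $p\ge p_0$, he demands $y(t)$ if $Y(t)\le D(p)$ and nothing otherwise. These demands add up to $D(p)$. Hence every joint distribution of $(t,\xi)$ with $t$ uniform and the correct marginal of $\xi$ defines a consistent economy. Let $H^*$ be the one in which $\xi=g(t)$.

Write $v(x,t)=u_t'(x)$, which is nondecreasing in $t$, and let
$$\Gamma_x(r)=\int_r^1[v(x,t)-g(t)]\,dt.$$
This is the surplus in $H^*$ from supplying an $x$th unit to every rank above $r$. It is strictly increasing on $[0,R(x)]$ and equals $\Gamma$ on $[R(x),1]$. Therefore
$$V=\int_0^A\max_{r\in[0,1]}\Gamma_x(r)\,dx.\tag{1}$$

The proof has three steps. The first shows that the agents $u_t$ minimize private surplus under every convex schedule with rates of at least $p_0$. The second identifies rates at which Nature gains nothing by changing how many agents buy a unit. The third shows that Nature can reshuffle harm so that even observing preferences does not help.

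**Lemma 1.** *For every consistent economy and every nondecreasing $\tau:[0,A)\to[p_0,\infty]$,*
$$\mathbf E\int_0^A[u'(x)-\tau(x)]_+\,dx\ \ge\ \int_0^A\!\!\int_0^1[v(x,t)-\tau(x)]_+\,dt\,dx.$$

*Proof.* Let $S(p)=|\{x:\tau(x)<p\}|$. The sets $\{\tau<p\}$ and $\{u'\ge p\}$ are initial intervals of $[0,A)$. So, for every $u$,
$$\int_0^A[u'(x)-\tau(x)]_+\,dx=\int_{p_0}^\infty\min\{d_u(p),S(p)\}\,dp.\tag{2}$$

Fix $p\ge p_0$. Let $z$ be the quantile function of $d_u(p)$, and let $z^*(t)=d_{u_t}(p)$. Since demand slopes downward, $0\le z\le y$ almost everywhere. The function $z^*$ equals $0$ below a cutoff and $y$ above it. Thus $z-z^*$ is first nonnegative and then nonpositive, and its integral is zero. It follows that $\int_0^rz\ge\int_0^rz^*$ for every $r$.

Taking $r=|\{z\le S(p)\}|$ gives
$$\int_0^1\min\{z,S(p)\}=\int_0^rz+(1-r)S(p)\ \ge\ \int_0^rz^*+(1-r)S(p)\ \ge\ \int_0^1\min\{z^*,S(p)\}.$$
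Integrate over $p$ and apply (2) to both sides. ∎

Given a schedule with marginal rate $\tau$, let $s(x)=\Pr[u'(x)<\tau(x)]$ be the share of agents who do not buy unit $x$.

**Lemma 2.** *Let $\tau:[0,A)\to[p_0,\infty]$ be nondecreasing, and let $r:[0,A)\to[0,1]$ be measurable. Suppose that, in every consistent economy and for almost every $x$, either $\tau(x)=\infty$ and $r(x)=1$, or $\tau(x)<\infty$ and*
$$\int_{s(x)}^{r(x)}[\tau(x)-g(t)]\,dt\ge0.\tag{3}$$
*Then the schedule with marginal rate $\tau$ guarantees at least $\int_0^A\Gamma_x(r(x))\,dx$.*

*Proof.* An agent buys exactly the units with $u'(x)\ge\tau(x)$. Welfare is therefore
$$\mathbf E\int_0^A[u'(x)-\tau(x)]_+\,dx+\int_0^A\mathbf E\big[(\tau(x)-\xi)\mathbf 1_{u'(x)\ge\tau(x)}\big]\,dx,$$
where units with $\tau(x)=\infty$ contribute zero.

Any event $B$ of probability $1-s$ satisfies $\mathbf E[\xi\mathbf 1_B]\le\int_s^1g$. By this bound and Lemma 1, welfare is at least
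$$\int_{\{\tau<\infty\}}\left(\int_0^1[v(x,t)-\tau(x)]_+\,dt+\int_{s(x)}^1[\tau(x)-g(t)]\,dt\right)dx.$$
The first inner integral is at least $\int_{r(x)}^1[v(x,t)-\tau(x)]\,dt$. By (3), the second is at least $\int_{r(x)}^1[\tau(x)-g(t)]\,dt$. These bounds add up to $\Gamma_x(r(x))$. Where $\tau(x)=\infty$, we have $\Gamma_x(r(x))=\Gamma_x(1)=0$. ∎

Except at the countably many atoms of consumption, $\Pr[u'(x)<p_0]=R(x)$. Hence $s(x)\ge R(x)$, with equality if $\tau(x)=p_0$. Because $g$ is nondecreasing, each of the following implies (3) for a finite rate:

- **(C1)** $0<r(x)<1$ and $\tau(x)=g(r(x))$.
- **(C2)** $r(x)=R(x)$ and $\tau(x)=p_0$.
- **(C3)** $r(x)=R(x)$ and $\tau(x)\le g(t)$ for all $t\in(r(x),1)$.

**Lemma 3.** *Let $(u_t)_{t\in(0,1)}$ be any family of utilities whose marginal values $v(x,t)$ are integrable and nondecreasing in $t$. There is a joint distribution of $(t,\xi)$, with $t$ uniform and $\xi$ having quantile function $g$, under which no assignment of lotteries based on $t$ yields more than $\int_0^A\max_r\Gamma_x(r)\,dx$.*

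*Proof.* By concavity, it suffices to consider measurable deterministic assignments $q:(0,1)\to[0,A]$. Let $\Pi$ be the set of distributions on $[0,1]\times\mathbb R_+$ with the stated marginals. It is convex and weakly compact. Put
$$L(\pi,q)=\int_0^1u_t(q(t))\,dt-\mathbf E_\pi[\xi q(t)].$$

This function is concave in $q$ and affine in $\pi$. It is also continuous in $\pi$. Indeed, replacing $\xi q(t)$ by $\min\{\xi,n\}\tilde q(t)$, with $\tilde q$ continuous on $[0,1]$, changes the expectation by at most $A\,\mathbf E[\xi-n]_++n\|q-\tilde q\|_1$. This bound does not depend on $\pi$ and can be made arbitrarily small.

I use the minimax theorem of Fan (1953, Theorem 2). If a real function is lower semicontinuous and convex in a variable ranging over a compact convex Hausdorff set, and concave in a variable ranging over a convex set, then its min-sup equals its sup-min. Thus
$$\min_\pi\sup_qL(\pi,q)=\sup_q\min_\pi L(\pi,q).$$

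Fix $q$, and let $r(x)=|\{t:q(t)\le x\}|$. Choose $\pi$ to make $\xi$ comonotone with $q(t)$, randomizing where $q$ has atoms. Then $\mathbf E_\pi[\xi\mathbf 1_{q>x}]=\int_{r(x)}^1g$. Since $v(x,\cdot)$ is nondecreasing, $\int_{\{q>x\}}v(x,t)\,dt\le\int_{r(x)}^1v(x,t)\,dt$. Integrating over $x$ gives $L(\pi,q)\le\int_0^A\Gamma_x(r(x))\,dx$. This bounds the sup-min as required. ∎

*Proof of Theorem 1.* By Lemma 3 and (1), no mechanism guarantees more than $V$.

Take $t\in I_j$. A maximizer of $\Gamma$ on $[t,1]$ satisfies $\Gamma=\hat\Gamma$, so it is at least $b_j$. Hence
$$\Gamma(t)<\hat\Gamma(t)=\hat\Gamma(b_j)=\Gamma(b_j).\tag{4}$$
In particular, $g>w\ge p_0$ on a subset of $I_j$ of positive measure, and so $\tau_j>p_0$.

Define $r(x)=b_j$ if $R(x)\in I_j$ for some $j$, and $r(x)=R(x)$ otherwise. By (4), $\Gamma_x(r(x))=\hat\Gamma(R(x))$. There are two cases to check in Lemma 2.

- If $R(x)\in I_j$, then $\tau^*(x)=\tau_j$. Either (C1) holds, or $\tau^*(x)=\infty$ and $r(x)=1$.
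- Otherwise, every $I_j$ that meets $[0,R(x)]$ has $b_j\le R(x)$. Thus $\tau^*(x)$ can be infinite only if $r(x)=R(x)=1$. When it is finite, (C2) or (C3) holds.

Therefore $T^*$ guarantees $V$.

To count the rates, note that $\Gamma$ is strictly increasing on any interval where $w<g$. The interior of such an interval lies within a single $I_j$. Since each $I_j$ meets $\{w<g\}$ in positive measure, there are at most $n$ components.

Finally, if $b_j<1$, then (4) makes $b_j$ an interior local maximizer of $\Gamma$. When the curves are continuous, this gives $w(b_j)=g(b_j)=\tau_j$. ∎

### 3.2 Tax vs. Ceiling

Call the data *regular* if $y$ is continuous and strictly increasing and $P$ and $M$ are continuous. Say that *demand is steeper* if, for some $Q^*\in(0,Q_0)$,
$$P>M\ \text{ on }(0,Q^*)\qquad\text{and}\qquad P<M\ \text{ on }(Q^*,Q_0).$$
Say that *damage is steeper* if both inequalities are reversed. For differentiable curves that meet only at $Q^*$, these conditions follow from $|P'(Q^*)|>|M'(Q^*)|$ and $|P'(Q^*)|<|M'(Q^*)|$, respectively.

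**Theorem 2.** *Suppose that the data are regular.*

*(a) If demand is steeper, the uniform tax $P(Q^*)$ is optimal among all mechanisms, and no ceiling is optimal.*

*(b) If damage is steeper, a ceiling is optimal among all mechanisms. It is a ban when $\int_0^1w\le\mu$. Otherwise no uniform tax is optimal, and the ceiling is $\bar q=y(\hat t)$, where $\hat t$ is the unique solution in $(0,1)$ of*
$$\int_{\hat t}^1w(t)\,dt=\int_{\hat t}^1g(t)\,dt.\tag{5}$$

*(c) For any pattern of crossings, some uniform tax is optimal if and only if $\Gamma$ is nonincreasing to the right of one of its maximizers. Some ceiling is optimal if and only if $[\Gamma]_+$ is nonincreasing.*

The tax equates value and harm for the *marginal* agent in $H^*$. By (5), the ceiling equates them *on average* over the agents it constrains.

*Proof.* I begin with (c). Regularity makes $R$ a continuous map from $[0,A]$ onto $[0,1]$.

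In $H^*$, a uniform tax excludes the ranks below some $t^*$ and leaves every other rank at $y(t)$. Welfare is then $\int_0^A\Gamma(\max\{t^*,R(x)\})\,dx$. The integrand is continuous and at most $\hat\Gamma(R(x))$. Optimality therefore requires
$$\Gamma(\max\{t^*,t\})=\hat\Gamma(t)\quad\text{for all }t\in[0,1].\tag{6}$$
This says that $t^*$ maximizes $\Gamma$ and that $\Gamma$ is nonincreasing to its right.

Conversely, suppose that (6) holds, and set $r(x)=\max\{t^*,R(x)\}$. If $0<t^*<1$, then $g(t^*)=w(t^*)\ge p_0$, and the constant rate $g(t^*)$ satisfies (C1) or (C3) at each $x$. If $t^*=0$, use the rate $p_0$ and (C2). If $t^*=1$, use a ban. In each case Lemma 2 gives the guarantee $V$.

For a ceiling, take $r(x)=R(x)$ below $\bar q$ and $r(x)=1$ above it. Lemma 2 and (C2) give the lower bound
$$\int_0^{\bar q}\Gamma(R(x))\,dx.\tag{7}$$
This bound is attained in $H^*$, so it is the ceiling's guarantee. Since $[\Gamma]_+\le\hat\Gamma$, it can equal $V$ only if $[\Gamma]_+=\hat\Gamma$, in which case $[\Gamma]_+$ is nonincreasing.

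Conversely, if $[\Gamma]_+$ is nonincreasing, then it equals $\hat\Gamma$ because $\Gamma(1)=0$. The ceiling $\bar q=\min\{x:\Gamma(R(x))\le0\}$ then attains $V$. This proves (c).

For (a), let $Y(t^*)=Q^*$. Then $\Gamma$ rises strictly up to $t^*$ and falls strictly to $\Gamma(1)=0$. So (6) holds, with rate $g(t^*)=P(Q^*)$. No ceiling is optimal, because $[\Gamma]_+$ is strictly increasing just below $t^*$.

For (b), $\Gamma$ first falls strictly and then rises strictly to zero, so $[\Gamma]_+$ is nonincreasing. If $\Gamma(0)\le0$, the ceiling just constructed is a ban. If $\Gamma(0)>0$, then $\Gamma$ has exactly one zero $\hat t$ in $(0,1)$, which gives (5). In that case the only maximizer of $\Gamma$ is $0$, and $\Gamma$ is not monotone. By (c), no uniform tax is optimal. ∎

### 3.3 Discussion of Main Results

**An example.** Let $p_0=0$, let consumption be uniform on $[0,2]$, and let $D(p)=[1-p]_+$. Then $w(t)=t^2$.

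- If $g(t)=0.6\,t$, demand is steeper, and a uniform tax of $0.36$ is optimal.
- If $g(t)=1.8\,t^5$, damage is steeper, and a ceiling of $2/\sqrt[3]{9}\approx0.96$ is optimal.

The two markets have the same demand data and the same mean harm of $0.3$. Selection is unknown in both. Yet in each market, no version of the other's instrument is optimal.

**Comparison with Weitzman's rule.** The direction of the slope comparison is Weitzman's, but the slope of damage has a different source. His comes from the curvature of a damage function. Here it comes from the dispersion of harm rates, and $M$ slopes downward.

The model also describes a single industry under uncertainty if agents are read as states of the world. Then $y$ describes baseline emissions, $D$ is expected emissions at each tax, and $g$ describes uncertain marginal damage. The ceiling becomes an emissions cap, and a block tariff becomes a stepped supply of permits.

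**Uniqueness.** Optimal schedules need not be unique, since (C3) permits a range of rates. When demand is steeper, however, the uniform tax is the lowest optimal schedule over the observed range of consumption, up to a lump sum.

**Proposition 1.** *Suppose that the data are regular and demand is steeper. Every optimal pricing schedule satisfies $T(q)-T(0)\ge P(Q^*)\,q$ for all $q<\sup y$.*

*Proof.* See Appendix A.1. ∎

**Weaker data.** The proof of Lemma 1 needs only $\mathbf E[d_u(p)]\ge D(p)$. The proof of Lemma 2 needs only $\mathbf E[\xi\mathbf 1_B]\le\int_{1-\Pr(B)}^1g$. Both theorems therefore hold when $D$ is a lower bound on demand and $g$ bounds harm from above in the increasing convex order. In particular, Theorem 1 covers finitely many observations of aggregate demand. It also covers knowledge of only the mean and range of harm, by taking the two-point distribution on the ends of that range.

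**Positive externalities.** Measure private surplus relative to the status quo, and apply the results to the shortfall $A-q$. Taxes then become subsidies and ceilings become floors.

## 4 Extensions

This section varies the regulator's evidence and the specification of harm. The proofs are in Appendix A.

### 4.1 Several Surveys

Suppose that consumption is also surveyed at higher taxes. At $p_0<\dots<p_K$, it has continuous and strictly increasing quantile functions $y_0>\dots>y_K>0$, with $\int_0^1y_k=D(p_k)$. Individuals are not linked across surveys. Assume that $g$ is continuous, and that $D$ is continuous and strictly decreasing while positive.

With $y_{K+1}=0$ and $p_{K+1}=\infty$, define
$$w_k(t)=P\Big(\int_0^ty_{k+1}+\int_t^1y_k\Big),\qquad
v(x,t)=\begin{cases}w_k(t),&y_{k+1}(t)\le x<y_k(t),\\-c,&x\ge y_0(t).\end{cases}$$
Define $\Gamma_x$ from this $v$ as before. Let $\Lambda$ consist of the surveyed taxes and the crossing prices:
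$$\Lambda=\{p_0,\dots,p_K\}\cup\{g(t):g(t)=w_k(t)\text{ for some }k\text{ and }t\in(0,1)\}.$$

**Proposition 2.** *If $\Lambda$ is finite, a block tariff with rates in $\Lambda\cup\{\infty\}$ is optimal among all mechanisms. Its guarantee is $\int_0^A\max_r\Gamma_x(r)\,dx$.*

Additional surveys can thus justify additional blocks. As long as there are finitely many crossings, they do not call for a smoothly varying rate.

### 4.2 Information about Selection

Write $Z=d_u(p_0)$ for current consumption. Say that *selection is negative* if $\operatorname{Cov}(Z,\phi(\xi))\le0$ for every bounded nondecreasing $\phi$.

Alternatively, say that the data are *linked* if the regulator knows the joint distribution of $(Z,\xi)$. She still does not know who responds to prices. Linked data supply two damage curves:

- The *sorted curve* is $\tilde M(Q)=\tilde g(1-Q/Q_0)$, where $\tilde g$ is the left-continuous quantile function of $\xi$ when agents are weighted by $Z/Q_0$.
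- When $y$ is strictly increasing, the *regression curve* is given by $\bar M(Y(t))=m(t):=\mathbf E[\xi\mid Z=y(t)]$.

**Proposition 3.**

*(a) If selection is known to be negative, a uniform tax is optimal among all mechanisms.*

*(b) With linked data, suppose that $P\ge\tilde M$ to the left of some $Q^*\in(0,Q_0)$ and $P\le\tilde M$ to its right. Then the uniform tax $\tilde M(Q^*)$ is optimal among all mechanisms.*

*(c) With linked data and $y$ strictly increasing, suppose that $P\le\bar M$ to the left of some $Q^*\in(0,Q_0)$ and $P\ge\bar M$ to its right. Then a ceiling is optimal among pricing schedules.*

Part (a) parallels Kang's (2026) tax result, although the rate need not equal $\mu$. Parts (b) and (c) show that slope comparisons remain useful when the association between consumption and harm is known. They are sufficient conditions and do not cover all linked data.

### 4.3 Other Specifications of Harm

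**Proposition 4.**

*(a) Suppose that the regulator knows $y$, $D$, and only the mean $\mu$ of harm. Then the ceiling $\bar q=\sup\{x:\int_{R(x)}^1w>\mu\}$, with $\sup\emptyset=0$, is optimal among all mechanisms.*

*(b) Return to the data of Section 2, but let harm be $\xi q+\kappa(q)$. Suppose that $\kappa$ is known, nondecreasing, convex, and continuously differentiable, with $\kappa(0)=0$. If $M-P$ is nonincreasing, a ceiling is optimal among all mechanisms.*

Part (a) places Kang's conclusion within the slope comparison. When only the mean is known, Nature can concentrate all harm at the left end of the diagram, and the regulator responds with a ceiling.

## 5 Conclusion

Weitzman's rule compares two instruments. In the model studied here, with regular data and a single crossing, a comparison of slopes identifies a policy that no mechanism improves upon in the worst case. The comparison uses aggregate demand and two marginal distributions, and requires no assumption about who responds to prices or who causes harm.

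Two questions remain open. One is the optimal policy for linked data that satisfy neither condition in Proposition 3. The other is whether a comparable rule holds for several goods with cross-price effects.

## Appendix A: Omitted Proofs

An agent with *value* $a$ and *capacity* $z$ has utility $a\min\{q,z\}-c[q-z]_+$. Because $u_t$ has increasing differences in $(q,t)$, its largest optimal quantity under any pricing schedule is nondecreasing in $t$.

### A.1 Proof of Proposition 1

Let $p^*=P(Q^*)$ and $Y(t^*)=Q^*$, and let $T$ be optimal. Its choices $q(t)$ in $H^*$ are nondecreasing, so welfare there is $\int_0^A\Gamma_x(|\{q\le x\}|)\,dx\le V$. Optimality forces equality. The unique maximizer of $\Gamma_x$ is $\max\{t^*,R(x)\}$. Hence $q(t)=0$ for $t<t^*$, and $q(t)=y(t)$ for almost every $t>t^*$. In particular $T(0)$ is finite; normalize it to zero.

Suppose that $T(q_1)<p^*q_1$ for some $q_1<\sup y$. Choose $t_2\in(0,t^*)$ with $T(q_1)<w(t_2)q_1$. Let $q'$ maximize $w(t_2)q-T(q)$ on $[0,q_1]$, so that $q'>0$.

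An agent with value at least $w(t_2)$ and capacity at least $q'$ weakly prefers $q'$ to every smaller quantity. He therefore chooses at least $q'$. Since ranks in $(t_2,t^*)$ choose zero, we must have $q'\ge y(t^*)$. Thus $q'=y(t_1)$ for some $t_1\in[t^*,1)$.

For small $\varepsilon>0$, take intervals $J_1$ and $J_2$ with left endpoints $t_1$ and $t_2$ and with $\int_{J_i}y=\varepsilon$. Exchange values between them along the increasing bijection that preserves the measure $y(t)\,dt$. Leave capacities and harm rates unchanged. The new economy is consistent.

Write $w_i=w(t_i)$ and $g_i=g(t_i)$. Before the exchange, the two groups contribute $\varepsilon(w_1-g_1)+o(\varepsilon)$. After it:

- Agents in $J_2$ have values at least as large as their harm rates. They contribute at most $\varepsilon(w_1-g_2)+o(\varepsilon)$.
- Agents in $J_1$ have values no larger than their harm rates and consume at least $y(t_1)$. They contribute at most $\varepsilon(w_2-g_1)+o(\varepsilon)$.

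Welfare therefore changes by at most $\varepsilon(w_2-g_2)+o(\varepsilon)$. This is negative for small $\varepsilon$ because $t_2<t^*$. So $T$ guarantees less than $V$, a contradiction. ∎

### A.2 Proof of Proposition 2

Each $w_k$ is continuous and increasing, with values in $(p_k,p_{k+1})$. Hence $v$ is nonincreasing in $x$ and nondecreasing in $t$. It is integrable by the argument used for $w$. Let $u_t(q)=\int_0^qv(x,t)\,dx$.

At $p\in[p_k,p_{k+1})$, agent $t$ demands $y_{k+1}(t)$ if $w_k(t)<p$ and $y_k(t)$ otherwise. These demands reproduce $D$ and every survey. In any consistent economy, the quantile function of demand at $p$ lies between $y_{k+1}$ and $y_k$. The single-crossing argument in Lemma 1 therefore applies unchanged, and so does Lemma 2. Lemma 3 gives the upper bound. It remains to construct rates that satisfy the hypothesis of Lemma 2.

Let $r(x)$ be the smallest maximizer of $\Gamma_x$. It is nondecreasing, because $\Gamma_x(r')-\Gamma_x(r)$ is nondecreasing in $x$ whenever $r'>r$.

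Define $\rho:[0,1]\to\Lambda\cup\{\infty\}$ by $\rho(0)=p_0$, $\rho(1)=\infty$, and the following rules for $0<t<1$.

- If $g(t)<p_0$, set $\rho(t)=p_0$.
- If $g(t)\in\Lambda$, set $\rho(t)=g(t)$.
- Otherwise $g(t)\in(\alpha,\beta)$ for consecutive elements $\alpha,\beta$ of $\Lambda\cup\{\infty\}$, and $(\alpha,\beta)\subseteq(p_j,p_{j+1})$ for some $j$. Set $\rho(t)=\alpha$ if $w_j(t)>g(t)$, and $\rho(t)=\beta$ if $w_j(t)<g(t)$.

On the interval $g^{-1}((\alpha,\beta))$, the continuous function $w_j-g$ has no zero and so has constant sign. Hence $\rho$ is nondecreasing, and $\tau(x)=\rho(r(x))$ defines a block tariff.

Let $R_k$ be the distribution function of the $k$th survey. In every consistent economy,
$$\tau(x)\ge p_k\ \Rightarrow\ s(x)\ge R_k(x),\qquad \tau(x)\le p_k\ \Rightarrow\ s(x)\le R_k(x).\tag{8}$$

Fix $x>0$, and abbreviate $r(x)$, $s(x)$, and $\tau(x)$ to $r$, $s$, and $\tau$. Since $\Gamma_x$ is strictly increasing below $R_0(x)$, we have $r\ge R_0(x)$. If $r=1$, then $\tau=\infty$, as required. If $r=0$, then $\tau=p_0$ and $s=R_0(x)=0$, so (3) holds.

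Now let $0<r<1$, which implies $x\le y_0(r)$. If $g(r)\in\Lambda$, then $\tau=g(r)$ and (3) holds. This covers the case $y_{k+1}(r)<x<y_k(r)$, where the first-order condition is $w_k(r)=g(r)$.

In the remaining case, $g(r)\notin\Lambda$ and $x=y_k(r)$ for some $k$, so that $R_k(x)=r$. With $w_{-1}=-c$, the one-sided first-order conditions are
$$w_{k-1}(r)\le g(r)\le w_k(r).$$
There are three possibilities.

- If $g(r)>p_k$, then $g(r)<w_k(r)<p_{k+1}$. So $p_k\le\tau<g(r)$, and $s\ge r$ by (8).
- If $g(r)<p_k$ and $k\ge1$, then $p_{k-1}<w_{k-1}(r)<g(r)$. So $g(r)<\tau\le p_k$, and $s\le r$ by (8).
- If $g(r)<p_0$ and $k=0$, then $\tau=p_0$ and $s=r$.

Each implies (3), and Lemma 2 completes the proof. ∎

### A.3 Proof of Proposition 3

Let $w^\circ(t)=P((1-t)Q_0)$. Welfare under a finite uniform tax $p\ge p_0$ is
$$\int_p^\infty D+\mathbf E[(p-\xi)d_u(p)]\ \ge\ Q_0\int_0^1[w^\circ-p]_+-\mathbf E\big[Z\,[\xi-p]_+\big].\tag{9}$$

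**(a)** Let $r$ be the smallest maximizer of $\Gamma^\circ(r)=\int_r^1(w^\circ-g)$. I first show that a uniform tax guarantees $Q_0\Gamma^\circ(r)$. By truncation, the covariance restriction also applies to $\phi(\xi)=[\xi-p]_+$ and to $\phi(\xi)=\xi$.

- If $r=1$, use a ban.
- If $r=0$, use $p=p_0$. The left side of (9) equals $Q_0\int_0^1w^\circ-\mathbf E[Z\xi]$, which is at least $Q_0\Gamma^\circ(0)$.
- If $0<r<1$, use $p=g(r)$. This exceeds $p_0$ because $\Gamma^\circ(0)<\Gamma^\circ(r)$. Negative selection gives $\mathbf E[Z[\xi-p]_+]\le Q_0\int_r^1(g-p)$, so (9) is at least $Q_0\Gamma^\circ(r)$.

For the upper bound, apply Lemma 3 to the utilities $w^\circ(t)q$ on $[0,1]$. It yields a joint distribution of $(t,\xi)$ with $\mathbf E[(w^\circ(t)-\xi)a(t)]\le\Gamma^\circ(r)$ for every measurable $a:(0,1)\to[0,1]$.

Draw $Z$ independently of $(t,\xi)$, and give the agent value $w^\circ(t)$ and capacity $Z$. This economy is consistent and satisfies the covariance restriction with equality. Consumption beyond capacity only lowers welfare. So, conditional on $Z$, no assignment yields more than $Z\,\Gamma^\circ(r)$. Taking expectations gives the bound $Q_0\Gamma^\circ(r)$.

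**(b)** Let $r=1-Q^*/Q_0$ and $p=\tilde g(r)$. By hypothesis, $w^\circ\le\tilde g$ below $r$ and $w^\circ\ge\tilde g$ above it. Thus $p\ge p_0$, and (9) is at least
$$Q_0\int_r^1(w^\circ-\tilde g)=Q_0\int_0^1[w^\circ-\tilde g]_+.\tag{10}$$

Now rank agents by harm, randomizing at atoms, so that $\xi=\tilde g(t)$ and $t$ is uniform under the weights $Z/Q_0$. Give each agent value $w^\circ(t)$ and capacity $Z$. This economy matches the linked data, and its first-best welfare equals (10).

**(c)** Let $\Gamma^m(r)=\int_r^1(w-m)$. By hypothesis, $\Gamma^m$ first weakly falls and then weakly rises to zero. Hence $[\Gamma^m]_+$ is nonincreasing.

Under a ceiling $\bar q$, every agent consumes $\min\{Z,\bar q\}$. Total harm is therefore $\int_0^{\bar q}\int_{R(x)}^1m\,dt\,dx$. By Lemma 1, total utility is at least $\int_0^{\bar q}\int_{R(x)}^1w\,dt\,dx$. A suitable ceiling thus guarantees $\int_0^A[\Gamma^m(R(x))]_+\,dx$.

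For the upper bound, give each agent the utility $u_t$ with $t=R(Z)$. This economy matches the linked data. Any schedule induces choices that are nondecreasing in $t$, so its welfare is at most
$$\int_0^A\max_{r\ge R(x)}\Gamma^m(r)\,dx=\int_0^A[\Gamma^m(R(x))]_+\,dx.\qquad∎$$

### A.4 Proof of Proposition 4

The derivation of (7) did not use regularity, so that bound is available in both parts.

**(a)** For every distribution of harm with mean $\mu$, (7) shows that the stated ceiling yields at least
$$V_0=\int_0^A\Big[\int_{R(x)}^1w-\mu\Big]_+dx.$$
Nature may choose $g_n=n\mu\mathbf 1_{(1-1/n,\,1)}$. For this choice,
$$\hat\Gamma(r)\le\Big[\int_r^1w-\mu\Big]_++\int_{1-1/n}^1w.$$
By Theorem 1, no mechanism guarantees more than $V_0+A\int_{1-1/n}^1w$. Let $n\to\infty$.

**(b)** Apply Lemma 3 to the concave utilities $u_t-\kappa$. No mechanism guarantees more than
$$\int_0^A\max_{r\ge R(x)}\big\{\Gamma(r)-(1-r)\kappa'(x)\big\}\,dx.$$
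By hypothesis, $w-g$ is nonincreasing, so $\Gamma$ is convex. The maximum is therefore attained at $r=R(x)$ or at $r=1$. It equals $[h(x)]_+$, where
$$h(x)=\Gamma(R(x))-(1-R(x))\kappa'(x).$$

When $R(x)=1$, $h(x)=0$. When $R(x)<1$, $h(x)$ has the sign of the average of $w-g$ on $(R(x),1)$ minus $\kappa'(x)$. That difference is nonincreasing in $x$. Hence $\{h>0\}$ is an initial interval of $[0,A]$. Let $\bar q$ be its right endpoint, or zero if it is empty.

Under the ceiling $\bar q$, every consistent economy has $\mathbf E[\kappa(q)]=\int_0^{\bar q}(1-R(x))\kappa'(x)\,dx$. By (7), the ceiling guarantees $\int_0^{\bar q}h=\int_0^A[h]_+$, which matches the upper bound. ∎
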